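# Small Weights over Conjunctive Features Can Require Almost One Feature per Example

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study what a bound on the number of conjunctive feature queries costs in the weights of a linear classifier. By a known argument, every separable training instance with $n$ entities can be separated with $n+1$ features and integer weights of magnitude $n^{O(\log n)}$. We show that this number of features is asymptotically optimal, even for instances that few features separate. For all $\varepsilon,\delta\in(0,1)$ there are $c>0$ and arbitrarily large instances, over a fixed schema, that are separable with $n^\delta$ features, yet require total integer weight at least $2^{n^c}$ from every linear classifier with at most $(1-\varepsilon)n$ conjunctive features.

## 1 Introduction

A developer who engineers features for a linear classifier usually wants few features and small weights (that is, a large margin). Kimelfeld and Ré [8, 9] formalized feature engineering over a relational database. They defined *separability* as the existence of feature queries that fit the training examples, and suggested bounding the number of features in order to limit overfitting. Barceló et al. [1] studied the effect of this bound on computational complexity and on the size of the queries. In this paper we study its effect on the weights, when the features are conjunctive queries.

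We locate the number of features from which moderate weights are guaranteed. For a separable instance with $n$ entities: (1) quasi-polynomial weights are always attainable with $n+1$ features, and (2) weights exponential in a power of $n$ may be unavoidable with $(1-\varepsilon)n$ features, even when $n^\delta$ features suffice for separation. The first statement follows from an argument of Wigderson and Yehudayoff [14]. The second is our contribution. It holds for conjunctive queries of any size, and it tolerates a small constant fraction of misclassified examples.

## 2 Formal Framework

We begin by recalling the definitions of [8], to which we add a measure of weight. Logarithms are to base 2, and $[r]=\{1,\dots,r\}$.

### 2.1 Relational Formalism

An *entity schema* is a relational schema with a distinguished relation symbol $E$, which we take to be unary. The *entities* of an instance $I$ are the members of $E^I$. A *conjunctive query* (CQ) is an existentially quantified conjunction of relational atoms, whose arguments are variables or constants. A *feature query* is a query $\pi(x)$ contained in $E(x)$. We set $\pi^I(e)=1$ if $e\in\pi(I)$, and $\pi^I(e)=-1$ otherwise.

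A *statistic* of length $N$ is a sequence $\Pi=(\pi_1,\dots,\pi_N)$ of feature queries. It maps an entity $e$ to the vector $\Pi^I(e)\in\{-1,1\}^N$. A *training instance* is a pair $(I,o)$ with $o:E^I\to\{-1,1\}$. Throughout, $n$ denotes $|E^I|$.

### 2.2 Classifiers and Weights

The linear classifier $\Lambda_{\mathbf w}$ labels $e$ by $1$ if $\Pi^I(e)\cdot\mathbf w\ge0$, and by $-1$ otherwise. A training instance is *separable* in a query class if some linear classifier, over some statistic in the class, agrees with $o$ on all entities. We call $\Lambda_{\mathbf w}$ *integral* if $\mathbf w\in\mathbb Z^N$, and then its *weight* is $\|\mathbf w\|=\sum_i|w_i|$.

The *margin* of a nonzero real vector $\mathbf w$ is
$$\mu=\min_{e}\frac{o(e)\,(\Pi^I(e)\cdot\mathbf w)}{\|\mathbf w\|}.$$
If $\mu>0$, then scaling $\mathbf w$ to norm $N/\mu$ and rounding gives an integral classifier of weight at most $2N/\mu$ that agrees with $o$. Hence, lower bounds on weight are upper bounds on margin.

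We will use the following conversion. Suppose that $o=\sum_i a_i\mathbf 1_{\pi_i(I)}$. Give $\pi_i$ the coefficient $a_i$, and add the feature $E(x)$ with the coefficient $\sum_i a_i$. The resulting vector satisfies
$$\Pi^I(e)\cdot\mathbf w=2o(e)\ \text{ for all } e,\qquad \|\mathbf w\|\le 2\sum_i|a_i|.\tag{1}$$

### 2.3 Polynomials

We evaluate multilinear polynomials on sets. A *polynomial over* a finite set $U$ is a function $p(X)=\sum_{J\subseteq X}p_J$ of $X\subseteq U$. Its *monomials* are the sets $J$ with $p_J\ne0$, its *degree* is the largest size of a monomial, and its *norm* is $\|p\|=\sum_J|p_J|$. It is *integral* if all the $p_J$ are integers. For $v:U\to\mathbb Z$ we write $v(X)=\sum_{u\in X}v(u)$.

## 3 Separability with Bounded Weight

We consider the following quantitative form of separability.

**Problem 1 (Length versus weight).** How long must a statistic be allowed to be, so that every separable training instance with $n$ entities has an integral classifier of quasi-polynomial weight?

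### 3.1 Long Statistics

Closure under conjunction gives an upper bound. The proof is the partial-identification argument of Wigderson and Yehudayoff [14], which we include for completeness.

**Theorem 1.** *Let $\mathbf Q$ be a query class that contains $E(x)$ and is closed under conjunction. Let $(I,o)$ be separable in $\mathbf Q$, with $n\ge2$ entities. Then some integral classifier of weight at most $2(n+1)n^{2+\log n}$, over a statistic in $\mathbf Q$ of length at most $n+1$, agrees with $o$.*

*Proof.* Let $\mathcal F$ be the family of sets $\pi(I)$, for the feature queries $\pi$ in $\mathbf Q$. Entities that belong to the same members of $\mathcal F$ have the same label, and we merge them into one *point*. The *cost* of a function on the points is the least $\sum_F|a_F|$ over its representations as $\sum_{F\in\mathcal F}a_F\mathbf 1_F$.

Let $d=\lfloor\log n\rfloor$. For $j\le d$, a *$j$-cell* is an intersection of $j$ sets, each a member of $\mathcal F$ or the complement of one, that has at most $n/2^j$ points. Expanding the product shows that the indicator of a $j$-cell costs at most $2^j\le n$.

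We claim that the indicator of a point in a $j$-cell $C$ costs at most $n^{d-j+1}$. For $j=d$, the cell is a single point. Let $j<d$. Any two points of $C$ are split by a member of $\mathcal F$, so one of them lies in a $(j+1)$-cell. Thus at most one point of $C$ lies in no $(j+1)$-cell. Its indicator is $\mathbf 1_C$ minus those of the other points, and by induction it costs at most $n+(n-1)n^{d-j}\le n^{d-j+1}$.

Taking $j=0$, we get that $o$ costs at most $n^{d+2}$. A basic optimal solution of the linear program defining the cost uses at most $n$ sets. By (1), we obtain at most $n+1$ features and margin at least $n^{-d-2}$. Rounding completes the proof. ∎

### 3.2 Short Statistics

One might expect that if a few features suffice for separation, then polynomially more suffice for separation with moderate weight. Our main theorem states that, in the worst case, such a premise does not improve the length in Theorem 1 by any constant factor.

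**Theorem 2.** *There is an entity schema, with unary and binary relations and no constraints, for which the following holds. For all $\varepsilon,\delta\in(0,1)$ there is $c>0$ such that, for infinitely many $n$, some training instance $(I,o)$ with $n$ entities has these properties.*

1. *A linear classifier over at most $n^\delta$ acyclic CQs, each with $O(\log n)$ atoms and no constants, agrees with $o$.*
2. *An integral classifier of weight $O_\varepsilon(n)$, over $n+1$ acyclic CQs without constants, agrees with $o$.*
3. *Every integral classifier over at most $(1-\varepsilon)n$ CQs that disagrees with $o$ on at most $cn$ entities has weight at least $2^{n^c}$. These CQs may have any size and may use constants.*

The proof is given in Section 4. The entities come in small *clusters*, each a Boolean lattice labeled by parity. To fit a cluster, the Möbius coefficients of the classifier's score must grow in absolute value along every chain. We add noise that exponentially large weights cancel exactly. For smaller weights, the noise makes the coefficients of the features shared between clusters *shrink* along every chain. The shared features can then supply only an antichain of the coefficients, and each remaining coefficient needs a feature of its own.

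We note that large weights are a classical subject. Threshold functions of $k$ bits need weight at most $2^{O(k\log k)}$ [11], and this is tight [7]. Beigel [2] gave a threshold function that needs weight $2^{\Omega(k/d^2)}$ over conjunctions of $d$ bits, and Servedio et al. [13] refined this tradeoff. Those bounds restrict the size of a conjunction, whereas ours may be large enough to single out individual examples. For unrestricted conjunctions, Goaoc et al. [5] study inclusion–exclusion formulas for set systems with $n$ regions. They show exponential coefficients for one particular choice of terms, and a lower bound of $n^{2-\varepsilon}$ on the total weight for every choice. Theorem 2 gives a bound of $2^{n^c}$ for every choice of up to $(1-\varepsilon)n$ terms, and it asks only for correct signs. It is similar in spirit to the law of robustness of Bubeck and Sellke [3], but that law concerns fitting noisy labels, while our labels are an exact linear function of a few features.

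## 4 The Construction

Throughout this section, $t$ and $r$ are fixed positive integers, and $L$ is a sufficiently large integer. Constants hidden in $O(\cdot)$ may depend on $t$ and $r$.

### 4.1 Null Sets

Let $B$ be the union of disjoint sets $B_0,\dots,B_L$, each of size $2t+2$, and let $v(u)=(-2)^j$ for $u\in B_j$. A *null set* is a set $Z\subseteq B$ with $|Z|\le3t+3$ and $v(Z)=0$. We denote by $\mathcal N$ the family of null sets. It contains $\emptyset$ and has size $L^{O(1)}$. Let $\kappa=(2L+2)^t$.

The first lemma says that a polynomial of low degree and small norm cannot ignore the null sets and still detect an element of small value. It uses symmetrization [10], and geometric values with redundant encodings in the tradition of [2, 6].

**Lemma 1.** *Let $g$ be a polynomial over $B$ of degree at most $t$, and let $u\in B_j$ with $j<L$. Then*
$$|g(\{u\})|\le\kappa\max_{Z\in\mathcal N}|g(Z)|+2^{j-L}\|g\|.$$

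*Proof.* Let $M=\max_{Z\in\mathcal N}|g(Z)|$. For $\mathbf s\in\{0,\dots,2t+1\}^{L+1}$, form a random set by taking $u$ and, independently for each $i$, a uniform $s_i$-subset of $B_i\setminus\{u\}$. Let $Q(\mathbf s)$ be the expectation of $g$ on this set. A monomial $J$ contributes
$$g_J\prod_i\binom{s_i}{d_i}\Big/\binom{|B_i\setminus\{u\}|}{d_i},\qquad\text{where } d_i=|(J\cap B_i)\setminus\{u\}|.$$
This formula extends $Q$ to a real polynomial of total degree at most $t$, with $Q(\mathbf 0)=g(\{u\})$.

Let $\mathbf e_0,\dots,\mathbf e_L$ be the unit vectors. For $|\theta|\le1$ and $d\ge1$ we have $|\binom\theta d|\le|\theta|$. Therefore,
$$|Q(\theta\mathbf e_L)-Q(\mathbf 0)|\le|\theta|\,\|g\|.\tag{2}$$

For $\mathbf a\in\mathbb R^L$, define
$$H(\mathbf a)=Q\Big(\mathbf e_j+\mathbf e_{j+1}+\sum_{i=0}^{L-1}a_i(2\mathbf e_i+\mathbf e_{i+1})\Big).$$
Suppose that the $a_i$ are nonnegative integers with sum at most $t$. Then the random set, including $u$, is a disjoint union of at most $t+1$ triples, each with two elements of some $B_i$ and one of $B_{i+1}$. It is a null set, so $|H(\mathbf a)|\le M$.

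Let $a^*_i=0$ for $i<j$, let $a_j^*=-\frac12$, and let $a_i^*=\frac12(-\frac12)^{i-j}$ for $i>j$. All coordinates of the argument of $Q$ cancel except the last, and $H(\mathbf a^*)=Q(\theta\mathbf e_L)$ with $|\theta|=2^{j-L}$. Newton's forward-difference formula gives
$$H(\mathbf a^*)=\sum_{\mathbf d\in\mathbb N^L,\ \sum d_i\le t}(\Delta^{\mathbf d}H)(\mathbf 0)\prod_i\binom{a_i^*}{d_i}.$$
There are at most $(L+1)^t$ terms, each of absolute value at most $2^tM$. So $|H(\mathbf a^*)|\le\kappa M$, and the lemma follows from (2). ∎

We also need the following bound on average sensitivity, due to Diakonikolas et al. [4]. If $H$ is a real polynomial of degree at most $t$ with no zeros on $\{0,1\}^R$, then $H$ changes sign on at most a fraction $2R^{-1/2^t}$ of the edges of the cube. We use it in a multiplicative form.

**Lemma 2.** *Let $H$ be a polynomial of degree at most $t$ whose values on $\{0,1\}^R$ are integers of absolute value at most $2^{L-1}$. Let $0<\eta\le1$. For a uniformly random edge of the cube, with lower end $\mathbf b$ and upper end $\mathbf b'$,*
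$$\Pr\big[\,|H(\mathbf b')-H(\mathbf b)|>\eta|H(\mathbf b)|\,\big]\le\frac{8L}{\eta}R^{-1/2^t}.$$

*Proof.* Let $\Theta$ consist of the numbers $\pm\frac12(1+\eta)^i$, for $i\ge0$, of absolute value at most $2^{L-1}$. Since $1+\eta\ge2^\eta$, we have $|\Theta|\le4L/\eta$.

In the stated event, either the two values have different signs (counting zero as a sign), or their absolute values have ratio greater than $1+\eta$. In both cases some $\theta\in\Theta$ lies strictly between them. Then $H-\lfloor\theta\rfloor-\frac12$ changes sign on the edge. Apply the bound of [4] and sum over $\Theta$. ∎

### 4.2 Clusters

Let $U$ be a finite set with values $v:U\to\mathbb Z$. A *cluster* is a family $(V_\alpha)_{\alpha\subseteq[r]}$ of pairwise disjoint subsets of $U$ such that $|V_\emptyset|>t$ and $v(V_\alpha)=(-2)^{|\alpha|}$. In particular, no $V_\alpha$ is empty. We put $X_\alpha=\bigcup_{\beta\subseteq\alpha}V_\beta$, so that
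$$v(X_\alpha)=(-1)^{|\alpha|}.\tag{3}$$
The *Möbius coefficients* of a polynomial $p$ on the cluster are
$$\hat p(\alpha)=\sum_{\beta\subseteq\alpha}(-1)^{|\alpha\setminus\beta|}p(X_\beta).$$
We say that $p$ *decays* on the cluster if $|\hat p(\alpha)|\le|\hat p(\beta)|$ whenever $\beta\subseteq\alpha$.

**Lemma 3.** *There are a set $U$ of size $L^{O(1)}$, values $v:U\to\mathbb Z$, and a distribution on clusters with the following property. Each integral polynomial over $U$ of degree at most $t$ and norm at most $2^{L/2}$ decays with probability at least $1-r2^r/L$.*

*Proof.* Set $R_r=0$, and for $j=r-1,\dots,0$ set
$$\eta_j=\frac1{2^{r+1}(R_{j+1}+1)},\qquad R_j=\left(\frac{16\,|\mathcal N|\,\kappa L^2}{\eta_j^2}\right)^{2^t}.$$
Each $R_j$ is an integer of magnitude $L^{O(1)}$.

*The distribution.* Every $\alpha\subseteq[r]$ owns $R_{|\alpha|}$ *noise slots* and one *signal slot*. Let $m$ be the total number of slots. Let $U=([m]\times B)\cup T$, where $T$ consists of $t+1$ new elements of value $0$, and $(i,u)$ has the value $v(u)$. We make the following choices independently.

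- We choose a uniform bijection $b$ from the slots to $[m]$.
- For each noise slot, we choose a uniform member of $\mathcal N$, called its *pattern*, and a fair bit.

The *content* of a noise slot is its pattern if its bit is $1$, and is empty otherwise. The content of the signal slot of $\alpha$ is $\{u\}$, for a fixed $u\in B_{|\alpha|}$. A slot $\sigma$ with content $Z$ *contributes* the set $\{b(\sigma)\}\times Z$. Let $V_\alpha$ be the union of the contributions of the slots of $\alpha$, together with $T$ if $\alpha=\emptyset$. This is always a cluster.

*A sequence of insertions.* Fix $p$ as in the statement, a set $\alpha\subseteq[r]$, and $\ell\in[r]\setminus\alpha$. It suffices to prove that
$$\Pr\big[\,|\hat p(\alpha\cup\{\ell\})|>|\hat p(\alpha)|\,\big]\le1/L,\tag{4}$$
since there are at most $r2^r$ pairs $(\alpha,\ell)$. By the definition of the coefficients,
$$\hat p(\alpha)+\hat p(\alpha\cup\{\ell\})=\sum_{\beta\subseteq\alpha}(-1)^{|\alpha\setminus\beta|}\,p\Big(X_\beta\cup\bigcup_{\tau\subseteq\beta}V_{\tau\cup\{\ell\}}\Big).\tag{5}$$

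We pass from the sum that defines $\hat p(\alpha)$ to the sum in (5), one slot at a time. List the slots of the sets $\tau\cup\{\ell\}$, for $\tau\subseteq\alpha$, in a fixed order. To *insert* a slot of $\tau\cup\{\ell\}$ is to add its contribution to the argument of $p$ in every term with $\beta\supseteq\tau$. Let $G_i$ be the sum after $i$ insertions. Then $G_0=\hat p(\alpha)$, and the last sum is (5).

We claim that if step $i$ inserts a slot $\sigma$ of $\tau\cup\{\ell\}$, and $j=|\tau|$, then
$$\Pr\big[\,|G_i-G_{i-1}|>\eta_j|G_{i-1}|\,\big]\le\eta_j/L.\tag{6}$$
Each $\tau$ accounts for $R_{j+1}+1$ steps, so the numbers $\eta_j$ sum to at most $\frac12$ over all steps. Given (6), with probability at least $1-1/L$ no step fails, and then
$$|\hat p(\alpha\cup\{\ell\})|\le(e^{1/2}-1)|G_0|\le|\hat p(\alpha)|.$$
This gives (4), so it remains to prove (6).

*A single insertion.* For $Z\subseteq B$, let $G(Z)$ be the value of $G_i$ when the content of $\sigma$ is replaced by $Z$. Thus $G(\emptyset)=G_{i-1}$.

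Give $\sigma$ a fresh uniform pattern $Z\in\mathcal N$, and consider $\sigma$ together with the $R_j$ noise slots of $\tau$. These $R_j+1$ slots contribute to exactly the same terms, namely those with $\beta\supseteq\tau$. Call the pair formed by a slot's $b$-value and its pattern the *item* of the slot. Condition on all choices for the other slots, and on the unordered set of these $R_j+1$ distinct items.

The sum is now a function $H$ of $R_j+1$ bits, indexed by the items, that say which items contribute. In each term, every variable of $p$ is replaced by a constant or by one of these bits. So $H$ has degree at most $t$, and its values are integers of absolute value at most $2^r\|p\|\le2^{L-1}$.

Under the conditioning, the item of $\sigma$ is uniform among the $R_j+1$ items, and the bits of the other items are independent and fair. Hence $G(\emptyset)$ and $G(Z)$ are the values of $H$ at the lower and upper ends of a uniformly random edge. We apply Lemma 2 with $\eta=\eta_j/(2\kappa)$, and multiply by $|\mathcal N|$ to cover every choice of $Z$. Except with probability
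$$|\mathcal N|\cdot\frac{16\kappa L}{\eta_j}\cdot R_j^{-1/2^t}=\frac{\eta_j}{L},$$
we have
$$|G(Z)-G(\emptyset)|\le\frac{\eta_j}{2\kappa}|G(\emptyset)|\quad\text{for all }Z\in\mathcal N.\tag{7}$$

Assume (7). If $\sigma$ is a noise slot, then its content is in $\mathcal N$, and the step does not fail. If $\sigma$ is a signal slot, apply Lemma 1 to $g(Z)=G(Z)-G(\emptyset)$. This polynomial has degree at most $t$ and norm at most $2^{r+L/2}$, and the signal lies in $B_{j+1}$ with $j+1\le r$. For $L\ge4r+2$ we get
$$|G_i-G_{i-1}|\le\tfrac12\eta_j|G_{i-1}|+2^{2r-L/2}\le\tfrac12\eta_j|G_{i-1}|+\tfrac12 .$$
The left side is an integer $D$. Either $D=0$, or $D/2\le D-\frac12\le\frac12\eta_j|G_{i-1}|$. Again the step does not fail, which proves (6). ∎

### 4.3 Encoding as a Database

The next lemma turns a Boolean table into an instance over a fixed schema, in which CQs express only conjunctions of the columns.

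**Lemma 4.** *There is an entity schema with the following property. Given a finite set $A$ with $|A|\ge2$, and a set $\mathrm{row}(e)\subseteq A$ for each of finitely many entities $e$, there is an instance $I$ with these entities such that:*

- *(a) for each $a\in A$, the set $\{e:a\in\mathrm{row}(e)\}$ is selected by an acyclic feature CQ with $O(\log|A|)$ atoms and no constants;*
- *(b) every nonempty set selected by a feature CQ has the form $\{e:J\subseteq\mathrm{row}(e)\}$ for some $J\subseteq A$.*

*Proof.* The schema has unary symbols $E$ and $\mathit{Root}$, and binary symbols $\mathit{Left}$, $\mathit{Right}$ and $\mathit{Has}$. Identify $A$ with a set of leaves of a complete binary tree of depth $\lceil\log|A|\rceil$, and store the tree in $\mathit{Root}$, $\mathit{Left}$ and $\mathit{Right}$. Add a new element $\bot$ with the facts $\mathit{Left}(\bot,\bot)$ and $\mathit{Right}(\bot,\bot)$. For each entity $e$, add $E(e)$, and add $\mathit{Has}(e,a)$ for all $a\in\mathrm{row}(e)\cup\{\bot\}$.

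For (a), the query follows the path from the root to $a$, ending in a variable $y$, and asserts $E(x)\wedge\mathit{Has}(x,y)$.

For (b), let $\pi(I)=\{e_1,\dots,e_k\}$. Let $h_i$ be a satisfying assignment with $h_i(x)=e_i$, extended to constants by the identity. Put $J=\bigcap_i\mathrm{row}(e_i)$, and let $e$ be an entity with $J\subseteq\mathrm{row}(e)$. We must show that $e\in\pi(I)$. Set $h(x)=e$. For every other term $y$, set $h(y)=h_1(y)$ if $h_1(y)$ is an entity or all the $h_i(y)$ are equal, and set $h(y)=\bot$ otherwise.

Each position of each relation holds only entities or only non-entities. Atoms over $E$ and $\mathit{Root}$ are clearly satisfied by $h$. The relations $\mathit{Left}$ and $\mathit{Right}$ are partial bijections, so the $h_i$ agree on both arguments of such an atom or on neither. In both cases $h$ satisfies it. Finally, consider $\mathit{Has}(y,y')$. It is satisfied if $h(y')=\bot$. Otherwise $h(y')$ lies in $\mathrm{row}(h_i(y))$ for every $i$, and hence in $\mathrm{row}(h(y))$. ∎

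### 4.4 Proof of Theorem 2

Let $t=\lceil2/\delta\rceil$, and choose $r$ such that $\binom r{\lfloor r/2\rfloor}\le\frac\varepsilon2\,2^r$. Take $U$ and $v$ from Lemma 3. Let $q$ be a prime between $L^2(2|U|)^t$ and twice that number, and identify $U$ with a subset of the field $\mathbb F_q$.

We place the clusters on a polynomial design, as in Nisan and Wigderson [12]. Let $A=U\times\mathbb F_q$. There are $K=q^{t+1}$ univariate polynomials $\varphi$ of degree at most $t$ over $\mathbb F_q$. For each of them, draw an independent cluster from Lemma 3, with unions $X^\varphi_\alpha$. The entities are the pairs $(\varphi,\alpha)$ with $\alpha\subseteq[r]$, where
$$\mathrm{row}(\varphi,\alpha)=\{(u,\varphi(u)):u\in X^\varphi_\alpha\},\qquad o(\varphi,\alpha)=(-1)^{|\alpha|}.$$
Let $I$ be the instance of Lemma 4. It has $n=2^rK$ entities, and $L\le n\le L^C$ for a constant $C=C(\varepsilon,\delta)$. We set $c=\min\{1/(2C),\ \varepsilon2^{-r-2}\}$.

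*Fixing the clusters.* A polynomial $p$ over $A$ induces the polynomial
$$p_\varphi(X)=p(\{(u,\varphi(u)):u\in X\})$$
over $U$, whose degree and norm are at most those of $p$. Call $\varphi$ *good for* $p$ if $p_\varphi$ decays on the cluster of $\varphi$.

Let $\mathcal P$ be the set of integral polynomials over $A$ of degree at most $t$ and norm at most $2^{L/2}$. The number of possible monomials is at most $(2|U|q)^t\le K/L^2$, and each has at most $2^L$ possible coefficients. So $|\mathcal P|\le2^{K/L}$.

For fixed $p\in\mathcal P$ and large $L$, each $\varphi$ fails to be good with probability at most $\varepsilon/8$, independently of the others. By Hoeffding's inequality, more than $\varepsilon K/4$ of them fail with probability at most $e^{-\varepsilon^2K/32}$. This is less than $1/|\mathcal P|$ for large $L$. We can therefore fix the clusters so that
$$\text{for every }p\in\mathcal P,\text{ at least }(1-\varepsilon/4)K\text{ of the }\varphi\text{ are good for }p.\tag{8}$$

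*Part 1.* Take the query of Lemma 4(a) for each $(u,z)\in A$, with the coefficient $v(u)$. By (3), the corresponding combination of indicators equals $o$. By (1), we get a classifier over $|A|+1\le q^2+1\le n^\delta$ features, for large $L$.

*Part 2.* For each entity $(\varphi,\beta)$, take the conjunction of the queries of Lemma 4(a) over its row. This is an acyclic CQ. The row has more than $t$ points of the graph of $\varphi$, so it determines $\varphi$. Since the sets of a cluster are disjoint and nonempty, the query selects exactly the entities $(\varphi,\alpha)$ with $\alpha\supseteq\beta$. With the coefficients $(-2)^{|\beta|}$, the indicators sum to $o$. By (1), we get $n+1$ features and weight at most $2\cdot3^rK=2(3/2)^rn$.

*Part 3.* Let $\Lambda_{\mathbf w}$ be an integral classifier, over a statistic $\Pi$ of $N$ CQs, that errs on at most $cn$ entities. Assume that $\|\mathbf w\|<2^{n^c}$. We show that $N>(1-\varepsilon)n$.

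By Lemma 4(b), there is an integral polynomial $f$ over $A$, with at most $N$ nonempty monomials, such that
$$f(\mathrm{row}(e))=2\,\Pi^I(e)\cdot\mathbf w+1\ \text{ for all } e,\qquad\|f\|\le6\|\mathbf w\|+1.$$
The value $f(\mathrm{row}(e))$ is nonzero, and its sign is the label that $\Lambda_{\mathbf w}$ gives to $e$. As $n^c\le\sqrt L$, we have $\|f\|\le2^{L/2}$ for large $L$. Let $p$ be the part of $f$ of degree at most $t$. Then $p\in\mathcal P$.

Say that a monomial of $f-p$ *belongs to* $\varphi$ if it is contained in the row of some entity $(\varphi,\alpha)$. It then consists of more than $t$ points of the graph of $\varphi$, so it belongs to no other polynomial. Writing $N_\varphi$ for the number of monomials that belong to $\varphi$, we have $\sum_\varphi N_\varphi\le N$.

At most $cn\le\varepsilon K/4$ clusters contain an error. By (8), at least $(1-\varepsilon/2)K$ of the $\varphi$ are good for $p$ and have no error. Fix such a $\varphi$, and take Möbius coefficients on its cluster.

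A monomial that belongs to $\varphi$ is contained in $\mathrm{row}(\varphi,\alpha)$ exactly when $\alpha\supseteq\beta$, where $\beta$ is the union of the indices of the cluster sets that it meets. It therefore affects only the coefficient at $\beta$. The other monomials of $f-p$ vanish on the cluster. Hence the family
$$\mathcal S=\{\alpha\subseteq[r]:\hat f_\varphi(\alpha)=\hat p_\varphi(\alpha)\}$$
has at least $2^r-N_\varphi$ members.

Since $f_\varphi(X^\varphi_\beta)$ has the sign $(-1)^{|\beta|}$, all the terms of $\hat f_\varphi(\alpha)$ have the same sign, as in Minsky and Papert's analysis of parity [10]. Thus
$$|\hat f_\varphi(\alpha)|=\sum_{\beta\subseteq\alpha}|f_\varphi(X_\beta^\varphi)|,$$
which strictly increases with $\alpha$. On the other hand, $|\hat p_\varphi(\alpha)|$ does not increase with $\alpha$, because $\varphi$ is good for $p$. So $\mathcal S$ is an antichain. By Sperner's theorem, $|\mathcal S|\le\binom r{\lfloor r/2\rfloor}$, and so $N_\varphi\ge(1-\varepsilon/2)2^r$. Summing over $\varphi$,
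$$N\ge(1-\varepsilon/2)^2\,2^rK>(1-\varepsilon)n.$$
This completes the proof. ∎

We close with four remarks. First, Part 1 and the bound of [11] give weight $2^{O(n^\delta\log n)}$ with $n^\delta$ features, so the lower bound has the right form up to the value of $c$. Our $c$ is very small, and the instances are obtained probabilistically. Second, the theorem holds for every query class between the acyclic CQs without constants and all CQs, including the classes of bounded generalized hypertree width studied in [1]. Third, identifiability in the sense of [8] does not prevent large weights. Keep a maximal set of features from Part 1 whose columns on $I$ are linearly independent. The least-squares classifier is then unique and has cost zero, yet its norm is at least $2^{n^c}/(2n)$. Finally, we leave open the lower-order term, that is, how many of the $n+1$ features can always be saved at quasi-polynomial weight when $n^\delta$ features suffice for separation.
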